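\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\psyn}{p_{\mathrm{syn}}}
\newcommand{\pseq}{p_{\mathrm{seq}}}
\newcommand{\peff}{p_{\mathrm{eff}}}
\newcommand{\Qsyn}{Q_{\mathrm{syn}}}
\newcommand{\Qseq}{Q_{\mathrm{seq}}}
\newcommand{\qerase}{q_{\mathrm{erase}}}
\newcommand{\twobsc}{\operatorname{2BSC}}
\newcommand{\Cbsc}{C_{\mathrm{2BSC}}}
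\newcommand{\Css}{C_{\textnormal{syn--seq}}}
\newcommand{\hw}{\widehat{W}}
\renewcommand{\vec}{\mathbf}

\begin{document}

\title{A Short Proof of the Capacity Theorem for the Binary Synthesis--Sequencing Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goyal, Pearson, Ribeiro, and Kas Hanna determined the capacity of the synthesis--sequencing channel, a two-stage model of DNA storage, for binary symmetric errors, finite mean coverage, and a range of noise levels and sequence lengths. We give a short, self-contained proof of their theorem. The converse follows from an elementary inequality for random partial sums. Achievability follows from Markov's inequality, applied to a decoding score that factors over the stored sequences. The upper bound we obtain holds for all parameters. The matching lower bound needs only finite mean coverage and $h(2p(1-p))<1-1/\beta$, where $h$ is the binary entropy function, $p$ is the end-to-end bit error probability, and the $M$ stored sequences have length $\beta\log M$. These assumptions are weaker than the original ones.
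\end{abstract}

\section{Introduction}

A DNA storage system writes a message onto many short molecules and keeps them together in a pool. The reader receives a random number of noisy copies of each written sequence, in no particular order. Errors enter both when the molecules are made and when they are read, and an error of the first kind is inherited by every read of the affected molecule.

The capacity of such systems was first computed without noise~\cite{HSRT17}. Shomorony and Heckel~\cite{SH19,SH21} added binary symmetric noise with at most one read per sequence, and Lenz, Siegel, Wachter-Zeh, and Yaakobi~\cite{LSWY23} allowed many reads. Both results require the noise to be small in terms of the sequence length. Weinberger and Merhav~\cite{WM22} studied general memoryless noise by the method of types. Recently, Liu and Raviv~\cite{LR26} settled the binary symmetric case with exactly one read per sequence at every noise level. Their converse approximates the law of a noisy string by a member of a fixed finite family, which handles short strings, and then splits longer strings into a prefix and a suffix.

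The \emph{synthesis--sequencing channel} of Goyal, Pearson, Ribeiro, and Kas Hanna~\cite{GPRK26} models the two kinds of error separately. Their capacity theorem is proved by extending the methods of~\cite{SH19,LSWY23}. The converse bounds the entropies of the output and of the hidden permutation in terms of a largest well-separated set of reads, and optimizes over the size of that set. The achievability proof clusters the reads, sub-clusters them by molecule, and analyzes maximum matchings of jointly typical pairs.

In this work, we prove the theorem of~\cite{GPRK26} without any of these steps. Both directions are reduced to the law of large numbers for a single quantity, $\log(1+r/M)$, where $r$ is the likelihood ratio of one of the $M$ sequences and its reads. For the converse, the symmetry of the decoder leads to a product of sums over the stored sequences. These sums are controlled by a small random sample of the sequences, and the sample is cheap to guess. For achievability, the decoder lists candidate clusters and lets every sequence of a codeword sum its likelihood ratios over the whole list. No matching is enforced, so the expected score of a wrong codeword factors. The list contains every way of splitting a cluster into molecules, so sub-clustering is unnecessary.

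Several ingredients are borrowed. Thresholding a likelihood ratio goes back to Shannon~\cite{Sha57}, and converses by change of measure are standard (see~\cite{PPV10}). Replacing a mixture by a random sample of its components is the idea of soft covering~\cite{Wyn75,HV93}. Among converses for shuffled strings, that of~\cite{LR26} is the closest to ours in spirit, although we need neither an approximating family nor a splitting of the strings. Grouping reads by Hamming distance follows~\cite{LSWY23,GPRK26}, and a decoder that tries many clusterings appears in~\cite{LHS21}. The proofs below use no result from these papers. Section~\ref{sec:main} states our bounds and derives the theorem of~\cite{GPRK26} from them.

\section{Channel Model}\label{sec:model}

We use the binary model of~\cite{GPRK26}. It is specified by distributions $\Qsyn,\Qseq$ on the nonnegative integers, error probabilities $\psyn,\pseq\in[0,1]$, and a constant $\beta>1$. An input is a tuple $\vec{x}=(x_1,\dots,x_M)$ of sequences in $\bits^L$. The sequence $x_i$ gives rise to $Q_{1,i}\sim\Qsyn$ \emph{strands}, each obtained by sending $x_i$ through a binary symmetric channel $\mathrm{BSC}(\psyn)$. The $j$-th strand gives rise to $Q_{2,i,j}\sim\Qseq$ \emph{reads}, each obtained by sending that strand through $\mathrm{BSC}(\pseq)$. All counts and bit flips are independent. The output $\vec{Y}$ lists all the reads in uniformly random order.

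Logarithms are binary, $h$ is the binary entropy function, and $t^+=\max\{t,0\}$. We assume $M\ge2$ and take limits along any sequence of pairs $(M,L)$ with $M\to\infty$ and $L/\log M\to\beta$.

\subsection{Basic notation for the channel model}

The \emph{sampling vector} of $x_i$ is $\vec{Q}_i=(Q_{1,i},(Q_{2,i,j})_j)$, and its number of reads is $N_i=\sum_jQ_{2,i,j}$. We put
\[
\qerase:=\Pr(N_1=0),\qquad \peff:=\psyn+\pseq-2\psyn\pseq,\qquad \delta:=2\peff(1-\peff).
\]
A single read of $x_i$ is thus an output of $\mathrm{BSC}(\peff)$.

The \emph{cluster} $Z_i$ consists of the reads of $x_i$, grouped by strand, with unread strands omitted. It lies in the countable set $\cZ$ of finite lists of nonempty finite lists of length-$L$ strings; this set includes the empty list. Let $V(z\mid x)$ be the probability that the sequence $x$ produces the cluster $z$, and define
\[
P(z):=2^{-L}\sum_{x}V(z\mid x),\qquad r(x,z):=\frac{V(z\mid x)}{P(z)},
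\]
with $r(x,z):=0$ if $P(z)=0$. Then, for all $x$ and $z$,
\begin{equation}\label{eq:r}
0\le r(x,z)\le 2^L,\qquad \sum_{z'}P(z')\,r(x,z')=1,\qquad 2^{-L}\sum_{x'}r(x',z)\le1.
\end{equation}

\subsection{Capacity of synthesis--sequencing channels}

A code of rate $R$ consists of $\lceil2^{MLR}\rceil$ distinct inputs $\vec{x}(w)$ and a decoder, which maps $\vec{Y}$ to an estimate $\hw$ of the message. Its error probability is $\Pr(\hw\ne W)$, where the message $W$ is uniform and $\vec{x}(W)$ is sent.

\begin{definition}[Capacity]
The capacity $\Css$ is the supremum of those $R$ for which there are codes of rate $R$ whose error probability tends to $0$.
\end{definition}

\section{Our main result and its consequences}\label{sec:main}

For a fixed sampling vector $\vec{q}$, let $\twobsc(\vec{q})$ be the channel from one bit of a sequence to the corresponding bits of its reads. We write $\Cbsc(\vec{q})$ for its capacity, suppressing $\psyn$ and $\pseq$, and set
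\[
C^*:=\E\Big[\big(\Cbsc(\vec{Q}_1)-1/\beta\big)^+\Big].
\]

\begin{theorem}[Converse bound]\label{thm:converse}
For all channel parameters, the error probability of any sequence of codes of rate $R>C^*$ tends to $1$. In particular, $\Css\le C^*$.
\end{theorem}

\begin{theorem}[Achievability bound]\label{thm:ach}
If $\Qsyn$ and $\Qseq$ have finite means and $h(\delta)<1-1/\beta$, then $\Css\ge C^*$.
\end{theorem}

The two theorems are proved in Sections~\ref{sec:converse} and~\ref{sec:ach}. They give the capacity formula of~\cite{GPRK26}.

\begin{corollary}\label{cor:main}
Let $\Qsyn$ and $\Qseq$ have finite means. If $h(\delta)<1-1/\beta$, and in particular if $\peff<1/4$ and $h(2\peff)<1-2/\beta$, then
\[
\Css=\E\big[\Cbsc(\vec{Q}_1)\big]-\frac1\beta(1-\qerase).
\]
\end{corollary}

\begin{proof}
If $\peff<1/4$, then $\delta\le2\peff<1/2$ and $h(\delta)\le h(2\peff)$. So the second hypothesis implies the first, under which $\Css=C^*$. Since $1-2\delta=(1-2\peff)^2$, we have $h(\peff)\le h(\delta)$. Hence $\Cbsc(\vec{q})\ge1-h(\peff)>1/\beta$ whenever $\vec{q}$ yields a read, while $\Cbsc(\vec{q})=0$ otherwise. Thus $C^*$ equals the displayed expression.
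\end{proof}

Corollary~\ref{cor:main} contains Theorems~1 and~2 of~\cite{GPRK26}, and shows that the further assumption $\pseq<\peff(1-\peff)$ in the latter can be dropped. It also widens the range of $\beta$: at $\peff=0.2$, the threshold falls from about $69$ to about $10.5$. With one read per sequence, Theorem~\ref{thm:converse} recovers the capacity upper bound $(1-h(\peff)-1/\beta)^+$ of~\cite{LR26}.

\begin{remark}
The threshold $1-1/\beta$ in Theorem~\ref{thm:ach} cannot be raised in general. Suppose that every sequence has exactly two strands, each read once, and that $h(\peff)<1-1/\beta<h(\delta)$. Then $C^*=1+h(\delta)-2h(\peff)-1/\beta$. Writing every sequence twice turns a code for this channel into a code of half the rate for the channel with $2M$ sequences and one read per sequence. Theorem~\ref{thm:converse} therefore gives $\Css\le2(1-h(\peff)-1/\beta)<C^*$.
\end{remark}

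Both proofs reach $C^*$ through the following law of large numbers. When $\vec{x}$ is sent, put
\[
\gamma_i:=\frac1L\log\Big(1+\frac{r(x_i,Z_i)}{M}\Big),\qquad
\Gamma:=\prod_{i=1}^M\Big(1+\frac{r(x_i,Z_i)}{M}\Big).
\]

\begin{lemma}\label{lem:lln}
The variables $\gamma_1,\dots,\gamma_M$ are i.i.d.\ with values in $[0,1]$, and their law does not depend on $\vec{x}$. Moreover, $\frac1{ML}\log\Gamma=\frac1M\sum_i\gamma_i\to C^*$ in probability.
\end{lemma}

\begin{proof}
The clusters are independent, and $0\le\gamma_i\le1$ because $1+2^L/M\le2^L$. Adding a fixed string modulo $2$ to $x$ and to every read in $z$ changes neither $V(z\mid x)$ nor $P(z)$. So the law of $\gamma_i$ does not depend on $x_i$, and we may take $x_1$ uniformly random.

Condition on $\vec{Q}_1=\vec{q}$. The probability of the group sizes in $Z_1$ does not depend on $x_1$, so it cancels in $r(x_1,Z_1)$. Hence $\log r(x_1,Z_1)$ is a sum of $L$ i.i.d.\ finitely valued terms, one per position, whose mean is the mutual information of $\twobsc(\vec{q})$ with uniform input. That channel is symmetric, so this mean is $\Cbsc(\vec{q})$. By the weak law of large numbers and the bounds $0\le\log(1+t)-(\log t)^+\le1$, we get $\gamma_1\to(\Cbsc(\vec{q})-1/\beta)^+$ in probability. Bounded convergence, first for fixed $\vec{q}$ and then over $\vec{q}$, gives $\E\gamma_1\to C^*$. Finally, $\frac1M\sum_i\gamma_i$ has variance at most $1/M$.
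\end{proof}

\section{Converse bound}\label{sec:converse}

We weight the event of correct decoding by $1/\Gamma$. This has the effect of replacing the likelihood ratio by its bounded version
\[
a(x,z):=\frac{r(x,z)}{M+r(x,z)}\in[0,1].
\]
Indeed, the definition of $r$ and~\eqref{eq:r} give
\begin{equation}\label{eq:a}
\frac{V(z\mid x)}{1+r(x,z)/M}=M\,P(z)\,a(x,z),\qquad \sum_zP(z)\,a(x,z)\le\frac1M.
\end{equation}
We then bound the contribution of every codeword by one function of the clusters, which does not depend on the code. For $\vec{z}\in\cZ^M$, let
\[
F(\vec{z}):=\E\prod_{i=1}^M\Big(1+\sum_{j=1}^Ma(U_j,z_i)\Big),
\]
where $U_1,\dots,U_M$ are independent and uniform in $\bits^L$. Write $P^M(\vec{z})=\prod_iP(z_i)$. For fixed $U_1,\dots,U_M$, the $M$ factors are independent under $P^M$, and each has mean at most $2$ by~\eqref{eq:a}. Therefore
\begin{equation}\label{eq:F}
\sum_{\vec{z}}P^M(\vec{z})F(\vec{z})\le2^M.
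\end{equation}

\subsection{Proof of converse bound}

We need one claim, which is proved in the next subsection.

\begin{claim}\label{claim:dom}
For every input $\vec{x}$ and every $\vec{z}\in\cZ^M$,
\[
\prod_{i=1}^M\sum_{j=1}^Ma(x_j,z_i)\le(2L)^MF(\vec{z}).
\]
\end{claim}

Fix a code of rate $R>C^*$. Let $D(w\mid\vec{z})$ be the probability that the decoder outputs $w$ when the clusters are $\vec{z}$. Because the reads are shuffled, $D(w\mid\vec{z})$ is invariant under permutations of $z_1,\dots,z_M$, as is $P^M(\vec{z})$. With $\sigma$ ranging over the permutations of $[M]=\{1,\dots,M\}$, we obtain
\begin{align*}
\sum_w\E\bigg[\frac{\mathbf{1}\{\hw=w\}}{\Gamma}\,\bigg|\,W=w\bigg]
&\overset{(a)}{=}M^M\sum_{w,\vec{z}}P^M(\vec{z})D(w\mid\vec{z})\prod_ia(x_i(w),z_i)\\
&\overset{(b)}{=}\frac{M^M}{M!}\sum_{w,\vec{z}}P^M(\vec{z})D(w\mid\vec{z})\sum_\sigma\prod_ia(x_{\sigma(i)}(w),z_i)\\
&\overset{(c)}{\le}e^M\sum_{w,\vec{z}}P^M(\vec{z})D(w\mid\vec{z})\prod_i\sum_ja(x_j(w),z_i)\\
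&\overset{(d)}{\le}(4eL)^M.
\end{align*}
Here $(a)$ is~\eqref{eq:a} and $(b)$ is the invariance just noted. Step $(c)$ uses $M!\ge(M/e)^M$ and extends the sum from permutations to all maps $[M]\to[M]$. Step $(d)$ uses Claim~\ref{claim:dom}, then $\sum_wD(w\mid\vec{z})=1$, and then~\eqref{eq:F}.

Dividing by the number of messages gives $\E[\mathbf{1}\{\hw=W\}/\Gamma]\le(4eL)^M2^{-MLR}$. For any fixed $R'\in(C^*,R)$, it follows that
\[
\Pr(\hw=W)\le\Pr\big(\Gamma>2^{MLR'}\big)+(4eL)^M\,2^{-ML(R-R')}.
\]
The first term vanishes by Lemma~\ref{lem:lln}, and the second because $\log(4eL)=o(L)$. This proves Theorem~\ref{thm:converse}.\hfill$\square$

\subsection{Proof of the intermediate claim}

The following lemma is a weighted form of the familiar bound $\E[1/(1+\mathrm{Bin}(n,\theta))]\le1/(n\theta)$.

\begin{lemma}\label{lem:sample}
Let $a_1,\dots,a_M\in[0,1]$ have sum $s>0$. Let $A\subseteq[M]$ contain each index independently with probability $\theta>0$, and put $s_A=\sum_{j\in A}a_j$. Then $\E\log(1+s_A)\ge\log(\theta s)$.
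\end{lemma}

\begin{proof}
Discard the indices with $a_j=0$. The event $j\in A$ is independent of $A\setminus\{j\}$, so
\[
1\ge\E\sum_{j\in A}\frac{a_j}{s_A}=\sum_j\theta a_j\,\E\frac1{a_j+s_{A\setminus\{j\}}}\ge\theta s\,\E\frac1{1+s_A}.
\]
By Jensen's inequality, $\E\log(1+s_A)\ge-\log\E\frac1{1+s_A}\ge\log(\theta s)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:dom}]
We may assume that the left-hand side is positive. For a fixed set $A\subseteq[M]$, the probability that $U_j=x_j$ for all $j\in A$ is $2^{-L|A|}$. Since $a\ge0$, this gives
\[
\log F(\vec{z})\ge-L|A|+\sum_{i=1}^M\log\Big(1+\sum_{j\in A}a(x_j,z_i)\Big).
\]
Average this inequality over the random set $A$ of Lemma~\ref{lem:sample} with $\theta=1/L$. We have $\E[L|A|]=M$, and applying the lemma for each $i$ yields
\[
\log F(\vec{z})\ge-M+\sum_{i=1}^M\log\Big(\frac1L\sum_{j=1}^Ma(x_j,z_i)\Big).\qedhere
\]
\end{proof}

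\section{Achievability bound}\label{sec:ach}

Since $\delta\le1/2$ and $h(\delta)<1-1/\beta$, we can fix $\tau\in(\delta,1/2)$ with $h(\tau)<1-1/\beta$. The decoder first runs Algorithm~\ref{alg:list} to obtain a set $\cK\subseteq\cZ$ of candidate clusters. Candidates may share reads, and most of them may be wrong.

\begin{algorithm}[ht]
\caption{Candidate clusters}\label{alg:list}
\begin{algorithmic}[1]
\State $\cK\gets\{\text{the empty cluster}\}$
\ForAll{reads $y$ in $\vec{Y}$}
\State $B(y)\gets$ the multiset of reads in $\vec{Y}$ within Hamming distance $\tau L$ of $y$, including $y$
\State if $|B(y)|\le\sqrt L$, add to $\cK$ every $z\in\cZ$ whose multiset of reads is $B(y)$
\EndFor
\end{algorithmic}
\end{algorithm}

The decoder then outputs a message whose codeword maximizes the score
\[
\Lambda(\vec{x}):=\prod_{i=1}^M\Big(1+\frac1M\sum_{z\in\cK}r(x_i,z)\Big).
\]
In the analysis, ties count as errors.

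\subsection{Proof of achievability bound}

Rate $0$ is trivially achievable, so fix $0<R<R'<C^*$. Draw the $\lceil2^{MLR}\rceil$ codewords $\vec{X}(w)$ independently and uniformly. By symmetry, we may assume that $W=1$. All we need to know about $\cK$ is that it is small and contains most of the true clusters.

\begin{claim}\label{claim:size}
With probability tending to $1$, we have $1+|\cK|/M\le L^{\sqrt L}$.
\end{claim}

\begin{claim}\label{claim:hit}
We have $\max_i\Pr(Z_i\notin\cK)\to0$.
\end{claim}

Consider first the transmitted codeword. The $i$-th factor of its score is always at least $1$, and it is at least $2^{L\gamma_i}$ if $Z_i\in\cK$. Since $\gamma_i\le1$,
\[
\frac1{ML}\log\Lambda(\vec{X}(1))\ge\frac1M\sum_{i=1}^M\gamma_i-\frac1M\big|\{i:Z_i\notin\cK\}\big|.
\]
The right-hand side tends to $C^*$ in probability, by Lemma~\ref{lem:lln}, Claim~\ref{claim:hit}, and Markov's inequality. Hence $\Lambda(\vec{X}(1))>2^{MLR'}$ with probability tending to $1$.

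For $w\ne1$, the sequences of $\vec{X}(w)$ are uniform and independent of each other and of $\vec{Y}$. The last inequality in~\eqref{eq:r} therefore gives
\[
\E\big[\Lambda(\vec{X}(w))\mid\vec{Y}\big]\le(1+|\cK|/M)^M.
\]
By Claim~\ref{claim:size}, Markov's inequality, and a union bound,
\[
\Pr\big(\exists\,w\ne1:\Lambda(\vec{X}(w))\ge2^{MLR'}\big)\le o(1)+L^{M\sqrt L}\,2^{-ML(R'-R)}\to0.
\]

The error probability thus vanishes on average over codebooks, and hence for some sequence of codebooks. Messages that share a codeword have already been counted as errors, so we may give them distinct unused codewords and keep the decoder unchanged. This proves Theorem~\ref{thm:ach}.\hfill$\square$

\subsection{Proofs of intermediate claims}

Let $\lambda:=\E N_1$. This is the product of the means of $\Qsyn$ and $\Qseq$, so it is finite.

\begin{proof}[Proof of Claim~\ref{claim:size}]
A cluster with $n$ given reads is specified by ordering the reads and cutting the ordered list into groups. There are at most $n!\,2^{n-1}\le(2n)^n$ ways to do so. The expected number of reads is $\lambda M$, and therefore
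\[
\E\big[1+|\cK|/M\big]\le2+\lambda(2\sqrt L)^{\sqrt L}=o\big(L^{\sqrt L}\big).
\]
The claim follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:hit}]
Condition on all the sampling vectors. If $N_i=0$, then $Z_i\in\cK$. Suppose that $1\le N_i\le\sqrt L$, and let $y$ be the first read of $Z_i$. Then $Z_i\in\cK$ unless $B(y)$ misses a read of $Z_i$ or contains a read of another cluster.

Another read of $Z_i$ differs from $y$ independently in each position. It does so with probability $\delta$ if it comes from a different strand, and with probability $2\pseq(1-\pseq)$ if it comes from the same strand. The latter is at most $\delta$, because $1-2\peff=(1-2\psyn)(1-2\pseq)$ shows that $\peff$ is at least as close to $1/2$ as $\pseq$ is. By Chebyshev's inequality, this read is missed with probability at most $1/(L(\tau-\delta)^2)$.

A read of another cluster is uniform and independent of $y$. A Hamming ball of radius $\tau L\le L/2$ has at most $2^{Lh(\tau)}$ points, so this read lies in $B(y)$ with probability at most $2^{-L(1-h(\tau))}$.

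Taking a union bound over the reads and averaging over the sampling vectors gives
\[
\Pr(Z_i\notin\cK)\le\Pr\big(N_1>\sqrt L\big)+\frac{\lambda}{L(\tau-\delta)^2}+\lambda M\,2^{-L(1-h(\tau))}.
\]
All three terms vanish, the last because $1-h(\tau)>1/\beta$.
\end{proof}

\end{document}
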